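\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf\underbar{Proof}.}\ }
\newcommand{\fin}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\ep}{\varepsilon}

\title{Steering controls of thermal systems with memory in the Gurtin-Pipkin limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $w_t=\alpha\Delta w+M\star\Delta w$ can be controlled like a wave equation if $\alpha=0$, while for $\alpha>0$ it is in general not even null controllable. We study the limit $\alpha\to0$ of the boundary controls of minimal norm which give $w(T)=0$. The kernel is any $C^2$ function with $M(0)=1$, and the Fourier coefficients of the initial condition decay at a sufficiently large exponential rate.

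For a ball of radius $\ell$ in any dimension, controlled on the whole boundary, the control time of the limit equation is $\ell$. We find three regimes, separated by two universal constants $1<\kappa<\kappa^*$. If $T<\kappa\ell$ and the uncontrolled limit solution is not zero at time $T$, the controls blow up exponentially in $1/\alpha$, at a rate that we identify. If $\kappa\ell<T<\kappa^*\ell$, they converge to the optimal control of the limit equation under an additional constraint: the control must vanish during an initial waiting time. If $T\ge\kappa^*\ell$, they converge to the unconstrained optimal control. In a general smooth region we prove blow-up for short times and, if the wave equation is exactly controllable, boundedness and convergence for long times.
\end{abstract}

\section{Introduction}

We consider the thermal system
\begin{equation}\label{eq:sys}
\begin{gathered}
w_t=\alpha\Delta w+\int_0^tM(t-s)\Delta w(s)\dd s\,,\qquad w(0)=\xi\,,\\
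w=f\ \mbox{ on }\Gamma\,,\qquad w=0\ \mbox{ on }\partial\Omega\setminus\Gamma\,.
\end{gathered}
\end{equation}
The region $\Omega\subset\mathbb R^d$ is bounded, connected and of class $C^\infty$, and $\Gamma\ne\emptyset$ is relatively open in $\partial\Omega$. The control $f$ belongs to $L^2(0,T;U)$, $U=L^2(\Gamma)$. Our standing assumptions are
\[
0\le\alpha\le1\,,\qquad M\in C^2([0,+\infty);\mathbb R)\,,\qquad M(0)=1\,.
\]
Any positive value of $M(0)$ is reduced to $1$ by a choice of the unit of time.

For $\alpha=0$ we have the Gurtin-Pipkin model, which has the exact controllability properties of the wave equation. For $\alpha>0$ we have the Coleman-Gurtin model. Halanay and Pandolfi~\cite{HP1,HP2} showed that in this case some initial conditions cannot be brought to zero at time $T$, whenever the resolvent kernel of $M/\alpha$ is not zero at $T$. So an arbitrarily small instantaneous conductivity destroys controllability. This raises the question whether the controls computed from the first model are the limits of those of the second, at least for initial conditions which can be controlled in both.

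Let $A=\Delta$, ${\rm dom}\,A=H^2(\Omega)\cap H^1_0(\Omega)$, and let $\{\phi_n\}$ be a real orthonormal basis with $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$. The coefficients of $\xi$ and of $w(t)$ in this basis are $\xi_n$ and $w_n(t)$.

\begin{Definition}
A control $f$ is a \emph{steering control} if $w_n(T)=0$ for every $n$. The steering control of minimal norm is $f_\alpha$; we put $\|f_\alpha\|=+\infty$ if there is none. When $\alpha=0$, we denote by $f_{0,r}$ the control of minimal norm among the steering controls which vanish for $0<t<r$.
\end{Definition}

This is the notion of control to zero used in~\cite{HP1}. Nothing is required for $t>T$. In view of the negative results the initial conditions have to be restricted, and we use the spaces
\[
X_b=\Big\{\xi\ :\ \sum e^{b\lambda_n}|\xi_n|<+\infty\Big\}\,.
\]
They contain all the eigenfunctions and so they are dense in $L^2(\Omega)$.

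The geometry enters through two numbers. The first is
\[
\ell=\sup_{x\in\Omega}{\rm dist}(x,\Gamma)\,,
\]
the distance being measured along paths in $\overline\Omega$. The second, $T_0$, is the infimum of the times $S$ at which the position $w(S)$ of the wave equation, started from rest and controlled on $\Gamma$, fills $L^2(\Omega)$. By the finite speed of propagation, $\ell\le T_0\le+\infty$. If $\Gamma=\partial\Omega$ then $T_0$ is finite~\cite{Lions}.

The remaining ingredients depend on none of the data of the problem. For $p\in\mathbb C$ and $\alpha\ge0$ let $s_\pm$ be the roots of $s^2=p(1+\alpha s)$ and let
\[
h_\alpha(p)=\max\{0,\re s_+,\re s_-\}\,,\qquad\mbox{so that}\quad h_0(p)=\re\sqrt p\,.
\]
For $\tau>0$ let $V_\tau$ be \emph{the largest subharmonic minorant of $\tau h_1-h_0$ on $\mathbb C$}. We put
\[
I(\tau)=-V_\tau(0)\,,\qquad \delta(\tau)=\tau-1-\lim_{r\to0^+}\frac{V_\tau(r^2)}{r}\quad\mbox{(when $I(\tau)=0$)}
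\]
and, with the principal branches of the powers,
\begin{equation}\label{eq:beta}
\kappa^*=\sup_{y\neq0}\beta(y)\,,\qquad
\beta(y)=-y^2\re\sum_{j=0}^{+\infty}\frac{(-1)^j(2j+1+2iy)}{(j+iy)^{3/2}(j+1+iy)^{3/2}}\,.
\end{equation}

\begin{Theorem}\label{T:const}
The function $I$ is finite, nonnegative, convex and nonincreasing. It vanishes precisely on a half line $[\kappa,+\infty)$, and
\[
1<\kappa<\kappa^*<+\infty\,.
\]
On $[\kappa,+\infty)$ the function $\delta$ is well defined, convex and nonincreasing, with $0\le\delta\le\kappa-1$. It vanishes precisely on $[\kappa^*,+\infty)$.
\end{Theorem}

A numerical summation of~(\ref{eq:beta}) indicates $\kappa^*\approx1.16$. This value is not used in the proofs.

Our main results are the next two theorems. All the limits are for $\alpha\to0^+$.

\begin{Theorem}\label{T:gen}
For every $T>0$ there exists $b>0$, which depends only on $T$, $\ell$ and $T_0$, such that the following holds for every $\xi\in X_b$.
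\begin{enumerate}
\item[(a)] If the solution with $\alpha=0$ and $f=0$ is not zero at time $T$, then
\[
\liminf\,\alpha\log\|f_\alpha\|\ge\ell\,I(T/\ell)\,.
\]
\item[(b)] If $T_0<+\infty$, then $f_\alpha$ exists for $0<\alpha\le1$ and
\[
\limsup\,\alpha\log\|f_\alpha\|\le T_0\,I(T/T_0)\,.
\]
\item[(c)] If $T>\kappa T_0$ and $r=T_0\,\delta(T/T_0)$, then $f_{0,r}$ exists and
\[
\limsup\|f_\alpha\|\le\|f_{0,r}\|\,.
\]
\item[(d)] If $T\ge\kappa^*T_0$, then $f_\alpha\to f_0$ in the norm of $L^2(0,T;U)$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{T:ball}
Let $\Omega$ be a ball of radius $\ell$ in $\mathbb R^d$, $d\ge1$, and let $\Gamma=\partial\Omega$. Then $T_0=\ell$. For $\xi\in X_b$, with $b$ as in Theorem~\ref{T:gen}, we have:
\begin{enumerate}
\item[(a)] if $T<\kappa\ell$ and the solution with $\alpha=0$ and $f=0$ is not zero at time $T$, then $\lim\alpha\log\|f_\alpha\|=\ell\,I(T/\ell)>0$;
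\item[(b)] if $\kappa\ell<T<\kappa^*\ell$, then $f_\alpha\to f_{0,r}$ in norm, where $r=\ell\,\delta(T/\ell)>0$;
\item[(c)] if $T\ge\kappa^*\ell$, then $f_\alpha\to f_0$ in norm.
\end{enumerate}
\end{Theorem}

Thus, in a ball with $\ell<T<\kappa\ell$, an eigenfunction can be steered to zero for every $\alpha\in[0,1]$, and still the controls blow up as $\alpha\to0$, unless the limit equation needs no control at all. In the second regime the controls converge, but the limit does not use the first part of the available time. Remark~\ref{R:sharp} shows that this limit can be different from $f_0$.

\subsection{Comments and references}

Exact controllability for $\alpha=0$ is studied in~\cite{FYZ,PandAMO}, and the sharp control time of the corresponding viscoelastic system in~\cite{PandSharp}. For a fixed $\alpha>0$, approximate controllability is proved in~\cite{BI,HP2} and the lack of null controllability in~\cite{GI,HP1,HP2}. See~\cite{SV} for negative results with a memory term of lower order which depends on $x$, and~\cite{CZZ} for positive results with moving controls. We know of no previous study of the steering controls of~(\ref{eq:sys}) as $\alpha\to0$.

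Controls under vanishing viscosity have been studied for other equations. Coron and Guerrero~\cite{CG} found that, for a transport equation, the time needed for uniform controllability can exceed the control time of the limit. The exact times for their problem are given by Koike and Laheurte~\cite{KL}. The result closest to ours is that of Bugariu and Micu~\cite{BM}. They construct uniformly bounded controls for a string whose viscous term contains a power of the laplacian of order less than $1$ and different from $1/2$. When $M\equiv1$, Eq.~(\ref{eq:sys}) gives $w_{tt}=\Delta w+\alpha\Delta w_t$, which contains the full laplacian. Its spectrum has a finite accumulation point, and the pair $(w,w_t)$ is not even spectrally controllable~\cite{RR}. So one cannot use sequences biorthogonal to the exponentials of the system. Lemma~\ref{L:PW} replaces them.

We borrow the following ideas. A Volterra transformation which removes the memory from all the modes at once is used in~\cite{HP1,HP2} for a fixed $\alpha$. Lemma~\ref{L:J} is a variant which is uniform down to $\alpha=0$. The construction of parabolic controls from wave controls by means of entire multipliers goes back to Russell~\cite{Russell}. The link between multipliers and extremal super- or subharmonic functions is due to Koosis~\cite{Koosis}, and multipliers of Beurling-Malliavin type were applied to vanishing viscosity by Glass~\cite{Glass}. We produce our multipliers with H\"ormander's method~\cite{Hor}.

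\section{Preliminaries}

We use complex scalars. The symbol $\langle\cdot,\cdot\rangle$ is the \emph{bilinear} pairing of $U$, $\gamma_1$ is the exterior normal derivative on $\Gamma$, $\star$ is the convolution on $(0,+\infty)$ and a hat denotes the Laplace transform. The constants $C$ do not depend on $\alpha$, $n$ or $p$. For the standard properties of subharmonic functions see~\cite{Ransford}.

Let $\alpha>0$ and $P_\alpha(s)=s^2/(1+\alpha s)$. The roots of $P_\alpha(s)=p$ satisfy
\[
s_++s_-=\alpha p\,,\quad s_+s_-=-p\,,\quad(1+\alpha s_+)(1+\alpha s_-)=1\,,\quad|s_\pm|\le\alpha|p|+|p|^{1/2}.
\]
We label them so that $|1+\alpha s_-|\le1$. Then $-2/\alpha\le\re s_-\le0$, and
\begin{equation}\label{eq:hscale}
h_\alpha(p)=\frac{h_1(\alpha^2p)}{\alpha}\,,\qquad\alpha(\re p)_+\le h_\alpha(p)\le\alpha(\re p)_++\frac2\alpha\,.
\end{equation}
If $\re s\ge0$ then $s$ is the root $s_+$ of $p=P_\alpha(s)$. Hence $P_\alpha$ is injective on this half plane, and $h_\alpha(P_\alpha(s))=\re s$ there. The curve
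\[
P_\alpha(i\omega)=\frac{-\omega^2+i\alpha\omega^3}{1+\alpha^2\omega^2}\,,\qquad\omega\in\mathbb R\,,
\]
is a graph over the imaginary axis, with a cusp at $0$. On its right lies $E_\alpha=P_\alpha(\{\re s>0\})$. On its left lies a region $D_\alpha\subset\{\re p<0\}$, which contains the negative axis and on which $h_\alpha=0$.

In $E_\alpha$ we have ${\rm d}s/{\rm d}p=\alpha+1/(s(2+\alpha s))$, so that $|\nabla h_\alpha|\le\alpha+\frac12|p|^{-1/2}$. Integration on a segment gives
\begin{equation}\label{eq:holder}
|h_\alpha(p)-h_\alpha(q)|\le\alpha|p-q|+2|p-q|^{1/2}\,.
\end{equation}
This holds for $\alpha=0$ too.

\subsection{The moment problem and the elimination of the kernel}

The solution of~(\ref{eq:sys}) is defined by its coefficients, which solve
\[
w_n'=-(\alpha+M\star)\big(\lambda_n^2w_n+\langle f,\gamma_1\phi_n\rangle\big)\,,\qquad w_n(0)=\xi_n\,.
\]
The values of $M$ for $t>T$ are irrelevant, so we assume that $M$ has compact support. Let $y^M_\alpha(\cdot,p)$ be the function whose Laplace transform is
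\[
\Big(\frac{s}{\alpha+\hat M(s)}-p\Big)^{-1}.
\]
Solving for $\hat w_n$, we see that $f$ is a steering control if and only if, for every $n$,
\begin{equation}\label{eq:momM}
\begin{gathered}
\int_0^Ty_\alpha^M(t,-\lambda_n^2)\langle f(T-t),\gamma_1\phi_n\rangle\dd t=\eta_n^\alpha\,,\\
\mbox{where}\quad\eta_n^\alpha=\Big(1-\lambda_n^2\int_0^Ty^M_\alpha(t,-\lambda_n^2)\dd t\Big)\xi_n\,.
\end{gathered}
\end{equation}
The numbers $\eta_n^\alpha$ are the coefficients of the uncontrolled solution at time $T$.

For the kernel $M\equiv1$ we write $y_\alpha$ in place of $y_\alpha^M$. So $\hat y_\alpha=1/(P_\alpha(s)-p)$ and
\begin{equation}\label{eq:y}
y_\alpha(t,p)=\alpha e^{s_+t}+(1+\alpha s_-)\frac{e^{s_+t}-e^{s_-t}}{s_+-s_-}\,,\qquad|y_\alpha(t,p)|\le(1+t)e^{th_\alpha(p)}\,.
\end{equation}
This function solves $y''=p(\alpha y'+y)$, $y(0)=\alpha$, $y'(0)=1+\alpha^2p$. Hence it is entire in $p$ and continuous in $(\alpha,t,p)$, and $y_0(t,k^2)=k^{-1}\sinh kt$.

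An operator is \emph{causal} if, for every $S$, it preserves the property of vanishing on $(0,S)$.

\begin{Lemma}\label{L:J}
There exist real, boundedly invertible operators $J_\alpha$ in $L^2(0,T)$, $0\le\alpha\le1$, such that
\[
y_\alpha^M(\cdot,p)=J_\alpha\,y_\alpha(\cdot,p)\qquad\mbox{for every }p\,.
\]
The operators $J_\alpha$ and $J_\alpha^{-1}$ are causal. They and their adjoints are uniformly bounded and strongly continuous in $\alpha$.
\end{Lemma}
\Proof Two integrations by parts give $\hat M(s)=1/s+\mu(s)/s^2$, with $|\mu(s)|\le\mu_0$ for $\re s>0$ and some $\mu_0>0$. For $\re s>2\mu_0$ we put
\[
\sigma=\frac{s}{1+\vartheta}\,,\qquad\vartheta=\Big(1+\frac{\alpha s}2\Big)\left(\sqrt{1+\frac{\mu(s)}{s(1+\alpha s/2)^2}}-1\right).
\]
Then $(1/\sigma+\alpha/2)^2=(1/s+\alpha/2)^2+\mu(s)/s^3$, that is
\begin{equation}\label{eq:sigma}
P_\alpha(\sigma)=\frac{s}{\alpha+\hat M(s)}\,.
\end{equation}
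Since $|\vartheta|\le\mu_0/|s|\le1/2$, we have $\sigma=s+\varrho_\alpha(s)$, where $\varrho_\alpha$ is holomorphic, continuous in $\alpha$ and bounded by $2\mu_0$. By Rouch\'e's theorem, for $\re\sigma>6\mu_0$ there is an inverse map $s=\sigma+\tilde\varrho_\alpha(\sigma)$, and $\tilde\varrho_\alpha$ has the same properties.

Let $B_\alpha$ be the causal operator which multiplies Laplace transforms by $\varrho_\alpha$. If $e^{-\gamma t}v\in L^2(0,+\infty)$ for some $\gamma$, we define
\[
J_\alpha v=\sum_{j=0}^{+\infty}\frac1{j!}B_\alpha^j\big[(-t)^jv\big]\,.
\]
The series converges in the same weighted norm with a larger $\gamma$, because $t^je^{-ct}\le j!\,c^{-j}$. By Taylor's formula, its Laplace transform is $\hat v(s+\varrho_\alpha(s))$. So~(\ref{eq:sigma}) gives $J_\alpha y_\alpha=y_\alpha^M$, and the same construction with $\tilde\varrho_\alpha$ gives the inverse.

Being causal, these operators act in $L^2(0,T)$. There the $j$-th term of the series has norm at most $C(2\mu_0T)^j/j!$. After conjugation with a fixed exponential, $B_\alpha^j$ is a Fourier multiplier whose symbol is bounded and pointwise continuous in $\alpha$. Hence each term, and its adjoint, is strongly continuous.\fin

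For a square integrable $U$-valued function $u$ with bounded support, and for a $U$-valued entire function $\Phi$, we put
\[
\F_\alpha u(p)=\int_0^{+\infty}y_\alpha(t,p)u(t)\dd t\,,\qquad\Lambda\Phi=\big\{\langle\Phi(-\lambda_n^2),\gamma_1\phi_n\rangle\big\}_n\,.
\]
Let $Q_\alpha f=J_\alpha^*[f(T-\cdot)]$. Then~(\ref{eq:momM}) becomes
\begin{equation}\label{eq:mom}
\Lambda\F_\alpha u=\eta^\alpha\,,\qquad u=Q_\alpha f\in L^2(0,T;U)\,.
\end{equation}
By causality, $f=0$ on $(0,r)$ if and only if $u=0$ on $(T-r,T)$. From~(\ref{eq:y}) and Lemma~\ref{L:J},
\begin{equation}\label{eq:eta}
|\eta_n^\alpha|\le C(1+\lambda_n^2)|\xi_n|\,,\qquad\lim_{\alpha\to0}\eta_n^\alpha=\eta_n^0\,.
\end{equation}
Up to the sign and to time reversal, $\Lambda\F_0$ is the map from the control to the final position of the wave equation. Hence:
\begin{itemize}
\item[(W)] $\Lambda\F_0$ is continuous from $L^2(0,S;U)$ to $l^2$ for every $S$ (see~\cite{LLT}). If $S>T_0$ it is surjective, and so it has a bounded right inverse.
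\end{itemize}

\subsection{A lemma of Paley-Wiener type}

Estimate~(\ref{eq:y}) shows that
\begin{equation}\label{eq:direct}
\|\F_\alpha u(p)\|\le C_S\|u\|e^{Sh_\alpha(p)}\qquad\mbox{for }u\in L^2(0,S;U)\,.
\end{equation}
We need a converse which is uniform in $\alpha$.

\begin{Lemma}\label{L:PW}
\begin{enumerate}
\item[(i)] Let $0<\alpha\le1$ and let $\Phi_\alpha$ be entire, with
\[
\|\Phi_\alpha(p)\|\le K(1+|p|)^{-2}e^{Th_\alpha(p)}\,.
\]
Then $\Phi_\alpha=\F_\alpha u_\alpha$, where $u_\alpha$ vanishes for $t>T$ and $\|u_\alpha(t)\|\le K$.
\item[(ii)] If $K$ is independent of $\alpha$ and $\Phi_\alpha\to\Phi_0$ locally uniformly along a sequence $\alpha\to0$, then $u_\alpha$ converges uniformly to a function $u_0$, and $\F_0u_0=\Phi_0$.
\item[(iii)] If $S\geq0$ and $\|\F_0u(k^2)\|\le Ce^{Sk}$ for $k>1$, then $u=0$ for $t>S$. In particular $\F_0$ is injective.
\end{enumerate}
\end{Lemma}
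\Proof For $t>0$ we put
\[
u_\alpha(t)=\frac1{2\pi i}\int_{-i\infty}^{+i\infty}e^{-st}\Phi_\alpha(P_\alpha(s))P_\alpha'(s)\dd s\,.
\]
For $\omega>0$ we have
\[
|P_\alpha'(i\omega)|\le\frac{2\omega}{\sqrt{1+\alpha^2\omega^2}}\le2\frac{\rm d}{{\rm d}\omega}|P_\alpha(i\omega)|\,.
\]
So the contribution of $|s|\ge R$ to $u_\alpha(t)$ has norm at most $K/(1+|P_\alpha(iR)|)$. The choice $R=0$ gives $\|u_\alpha(t)\|\le K$.

If $t\ge T$, the integrand is $O(|s|^{-2})$ in the right half plane, and so $u_\alpha(t)=0$. If $p<0$, then $y_\alpha(\cdot,p)$ decays exponentially. Fubini's theorem and Cauchy's formula in $D_\alpha$ give
\[
\F_\alpha u_\alpha(p)=\frac1{2\pi i}\int_{-i\infty}^{+i\infty}\frac{\Phi_\alpha(P_\alpha(s))P_\alpha'(s)}{P_\alpha(s)-p}\dd s=\frac1{2\pi i}\int_{\partial D_\alpha}\frac{\Phi_\alpha(q)}{q-p}\dd q=\Phi_\alpha(p)\,.
\]
Both sides are entire, and (i) follows.

Since $|P_\alpha(iR)|\ge R^2/\sqrt{1+R^2}$, the tails of the integrals are uniformly small. This gives (ii).

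In (iii) we may assume that $u$ is scalar. The function $\int_S^{+\infty}e^{k(t-S)}u(t)\dd t$ is of exponential type, bounded for $\re k\le0$ and $O(k)$ for $k\to+\infty$. By the Phragm\'en-Lindel\"of theorem it is a polynomial. It tends to $0$ for $k\to-\infty$, so it is zero.\fin

\subsection{Entire multipliers}

Let $g(z)=(e^z-1)/z$. For $0<\ep\le1$ the function
\[
G_{\alpha,\ep}(p)=g(\ep s_+)g(\ep s_-)
\]
is symmetric in the roots. Hence it is entire in $p$ and continuous in $(\alpha,p)$. We have $|g(z)|\le e^{(\re z)_+}\min\{1,2/|z|\}$, and $|g(z)|\ge3-e>1/4$ for $|z|\le1$. Therefore
\begin{gather}
|G_{\alpha,\ep}(p)|\le e^{\ep h_\alpha(p)}\min\Big\{1,\frac4{\ep^2|p|}\Big\}\le\frac{8e^{\ep h_\alpha(p)}}{\ep^2(1+|p|)}\,,\label{eq:Gup}\\
|G_{\alpha,\ep}(p)|\ge1/16\qquad\mbox{if}\quad\ep(\alpha|p|+|p|^{1/2})\le1\,.\label{eq:Glow}
\end{gather}

We shall use the following case of~\cite[Theorem~4.4.2]{Hor}. If $\psi$ is subharmonic on $\mathbb C$ and the right hand side below is finite, then $\bar\partial v=F$ has a solution such that
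\[
\int_{\mathbb C}|v|^2e^{-\psi}(1+|p|^2)^{-2}\le C\int_{\mathbb C}|F|^2e^{-\psi}\,,
\]
with an absolute constant $C$.

\begin{Lemma}\label{L:Hor}
Let $\varphi$ and $\varphi_\alpha$ be subharmonic functions whose oscillation on every unit disc is at most $C_0$. The following holds, with $C$ which depends only on $C_0$.
\begin{enumerate}
\item[(i)] For every $p_0$ there is an entire function $m$ with $m(p_0)=1$ and
\[
|m(p)|\le C(1+|p-p_0|)^3e^{\varphi(p)-\varphi(p_0)}\,.
\]
\item[(ii)] Let $\varphi_\alpha\to\varphi_0$ locally uniformly and let $m_0$ be entire, $|m_0|\le e^{\varphi_0}$. For small $\alpha$ there are entire functions $m_\alpha$ which converge to $m_0$ locally uniformly and satisfy $|m_\alpha|\le C(1+|p|)^3e^{\varphi_\alpha}$.
\end{enumerate}
\end{Lemma}
\Proof By the mean value inequality on unit discs, an entire function such that
\begin{equation}\label{eq:L2}
\int_{\mathbb C}|m|^2e^{-2\varphi}(1+|p|^2)^{-3}\le C
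\end{equation}
satisfies $|m|\le C(1+|p|)^3e^\varphi$. Let $\zeta$ be smooth, equal to $1$ for $|p|\le1/2$ and to $0$ for $|p|\ge1$.

In (i) we may assume $p_0=0$ and $\varphi(0)=0$. We solve $\bar\partial v=\bar\partial\zeta$ with $\psi=2\varphi+2\log|p|$. The function $v$ is holomorphic near $0$ and the singular weight forces $v(0)=0$. Then $m=\zeta-v$ satisfies $m(0)=1$ and~(\ref{eq:L2}).

In (ii) we choose $R=R_\alpha\to+\infty$ so slowly that $|\varphi_\alpha-\varphi_0|\le1$ for $|p|\le R$. We solve $\bar\partial v_\alpha=m_0\,\bar\partial[\zeta(p/R)]$ with $\psi=2\varphi_\alpha+\log(1+|p|^2)$. This gives
\[
\int_{\mathbb C}|v_\alpha|^2e^{-2\varphi_\alpha}(1+|p|^2)^{-3}\le CR^{-2}\,.
\]
The entire functions $m_\alpha=\zeta(p/R)m_0-v_\alpha$ satisfy~(\ref{eq:L2}) with $\varphi=\varphi_\alpha$. They tend to $m_0$ in $L^2_{\rm loc}$, hence locally uniformly.\fin

\section{The proof of Theorem~\ref{T:const}}

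In this section $E=E_1$, $D=D_1$ and $\psi_\tau=\tau h_1-h_0$. The word ``minorant'' means subharmonic minorant of $\psi_\tau$.

\subparagraph{Step 1: an explicit candidate.}
We use the variable $x=1/s$, so that $p=1/(x(x+1))$. The region $E$ corresponds to $\re x>0$. The region $D$ corresponds to the strip $-1<\re x<0$, with $x$ and $-1-x$ identified. For $x\notin(-\infty,0]$ let
\[
k(x)=x^{-1/2}(x+1)^{-1/2}\,,\qquad\Sigma(x)=\sum_{j=0}^{+\infty}(-1)^jk(x+j)\,.
\]
The series converges locally uniformly and $\Sigma(x)+\Sigma(x+1)=k(x)$. For $\re x\ge0$ we have $h_0(p)=\re k(x)$. Furthermore $\beta(y)=2y^2\re\Sigma'(iy)$.

Let $a(x)=1/x-1/(8x^3)$. Both $2k(x)$ and $a(x)+a(x+1)$ have the expansion
\[
\frac2v+\frac1{4v^3}+O(v^{-5})\,,\qquad v=x+\frac12\to\infty\,.
\]
Taking the alternating sum of their difference and of its derivative, we find for $\re x\ge0$, $x\to\infty$:
\[
2\Sigma(x)=a(x)+O(|x|^{-4})\,,\qquad2\Sigma'(x)=a'(x)+O(|x|^{-5})\,.
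\]
Consequently
\begin{equation}\label{eq:betaas}
\beta(y)=1+\frac3{8y^2}+O(|y|^{-3})\,,\qquad|y|\to+\infty\,.
\end{equation}
Near $0$ we have $\beta(y)=O(|y|^{1/2})$. So $\beta$ is continuous on $\mathbb R$, with $\beta(0)=0$, and $1<\kappa^*<+\infty$.

The function
\[
H=\re\big[\Sigma(-x)+\Sigma(1+x)\big]
\]
is invariant under $x\mapsto-1-x$, so it is a harmonic function of $p\in D$. It is continuous on $\overline D$ and equal to $h_0$ on $\partial D$. The behavior of $\Sigma$ at $0$ and at infinity gives $|H|\le C|p|^{1/2}$. We define the continuous function
\[
W_\tau=\psi_\tau\ \mbox{ in }\overline E\,,\qquad W_\tau=-H\ \mbox{ in }D\,.
\]
As $D$ lies in a half plane, the Phragm\'en-Lindel\"of principle applies in $D$ to subharmonic functions which are bounded above by $C|p|^{1/2}$. We apply it to $h_0-H$ and to $V+H$, where $V$ is a minorant. We get
\begin{equation}\label{eq:VW}
V\le W_\tau\le\psi_\tau\qquad\mbox{for every minorant }V\,.
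\end{equation}

The function $W_\tau$ is harmonic in $E$ and in $D$. At $x=iy$, $y\ne0$, its derivatives with respect to $\re x$ from the right and from the left are
\[
\frac\tau{y^2}-\re k'(iy)\qquad\mbox{and}\qquad2\re\Sigma'(iy)-\re k'(iy)\,.
\]
The jump is $(\tau-\beta(y))/y^2$. The single point $p=0$ is removable. Hence \emph{$W_\tau$ is subharmonic if and only if $\tau\ge\kappa^*$}. In this case $V_\tau=W_\tau$ and $I(\tau)=0$.

\subparagraph{Step 2: the regularity of $V_\tau$.}
Let $\tau>0$ and $\mu=\tau/\kappa^*$. By~(\ref{eq:hscale}),
\[
\mu^{-1}W_{\kappa^*}(\mu^2p)\le\kappa^*h_\mu(p)-h_0(p)\le\psi_\tau(p)+2\kappa^*/\mu\,.
\]
So minorants exist. The upper regularization of their supremum is a minorant, because $\psi_\tau$ is continuous. Hence $V_\tau$ exists and
\[
V_\tau(p)\ge-C|p|^{1/2}-2(\kappa^*)^2/\tau\,.
\]
By~(\ref{eq:holder}), the function $V_\tau(\cdot+q)-\tau|q|-2(\tau+1)|q|^{1/2}$ is a minorant for every $q$. Therefore
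\begin{equation}\label{eq:Vhol}
|V_\tau(p+q)-V_\tau(p)|\le\tau|q|+2(\tau+1)|q|^{1/2}\,.
\end{equation}
As $V_\tau(0)\le0$, the last two estimates give
\begin{equation}\label{eq:Vlow}
V_\tau(p)\ge V_\tau(0)-C_\tau|p|^{1/2}\,,
\end{equation}
with $C_\tau$ locally bounded for $\tau>0$.

The function $\tau\mapsto V_\tau(p)$ is nondecreasing. It is concave, since a convex combination of minorants is a minorant for the same combination of the values of $\tau$. So $I$ is finite, nonnegative, nonincreasing and convex, hence locally Lipschitz.

Finally, $V_\tau$ is harmonic in $E$. In fact $\psi_\tau$ is harmonic there, so that the Poisson modification of $V_\tau$ on a disc of $E$ is still a minorant.

\subparagraph{Step 3: the function $\delta$ and the inequality $\kappa>1$.}
Let $I(\tau)=0$. The function $(\psi_\tau-V_\tau)(P_1(s))$ is harmonic and nonnegative for $\re s>0$. By the Herglotz theorem it is equal to
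\[
\re s\,\Big(c+\int_{\mathbb R}\frac{{\rm d}\rho(\omega)}{|s-i\omega|^2}\Big)\,,\qquad c\ge0\,,\quad\rho\ge0\,.
\]
When $s\to0$ nontangentially, the bracket tends to $\delta=c+\int\omega^{-2}\dd\rho\in[0,+\infty]$. This follows by dominated convergence if $\delta$ is finite and from Fatou's lemma otherwise. For $p\notin(-\infty,0]$ and small $\alpha$, the point $\alpha^2p$ corresponds to $s=\alpha\sqrt p+O(\alpha^2)$. Hence
\begin{equation}\label{eq:blow}
\lim_{\alpha\to0}\alpha^{-1}V_\tau(\alpha^2p)=(\tau-1-\delta)h_0(p)\,.
\end{equation}
The functions on the left vanish at $0$ and are equicontinuous by~(\ref{eq:Vhol}). So $\delta=\delta(\tau)$ is finite and the convergence is locally uniform on $\mathbb C$. The limit is subharmonic, which implies
\begin{equation}\label{eq:delta}
0\le\delta(\tau)\le\tau-1\,.
\end{equation}

If $\tau\ge\kappa^*$ then $\delta(\tau)=0$, by Step~1. Conversely, let $\delta(\tau)=0$. Then $c=0$ and $\rho=0$, so that $V_\tau=W_\tau$ on $\overline E$. Since $V_\tau\le W_\tau$ everywhere, $W_\tau$ satisfies the sub-mean inequality at the points of $\partial E$. So it is subharmonic, and $\tau\ge\kappa^*$.

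If we had $I(1)=0$, then~(\ref{eq:delta}) would give $\delta(1)=0$ and so $\kappa^*\le1$. This is false. Hence the zero set of $I$ is a half line $[\kappa,+\infty)$ with $1<\kappa\le\kappa^*$.

The function $\delta$ is convex, being a limit of convex functions. It is nonnegative and it vanishes on $[\kappa^*,+\infty)$. So it is nonincreasing, and $\delta\le\delta(\kappa)\le\kappa-1$.

\subparagraph{Step 4: the inequality $\kappa<\kappa^*$.}
By~(\ref{eq:betaas}) there is $y_0>0$ such that $\beta(y)\le(1+\kappa^*)/2$ for $|y|\ge y_0$. We fix an even smooth function with compact support and values in $[0,1]$, equal to $1$ on $[-y_0,y_0]$. Let $Z$ be its bounded harmonic extension to the half plane $\re x>0$ and to the strip $-1<\re x<0$, with the same data on both sides of the strip. Then $Z\ge0$ is a continuous function of $p$. It is harmonic in $E$ and in $D$, and it vanishes at $p=0$.

Let $\theta(y)$ be the jump at $x=iy$ of the derivative of $-Z$ with respect to $\re x$. The function $\theta$ is continuous, and the Poisson formulas give $\theta(y)=O(y^{-2})$ at infinity. By Hopf's lemma, $\theta>0$ on $[-y_0,y_0]$. So, for a small $\ep>0$,
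\[
\inf_y\big\{\kappa^*-\beta(y)+\ep y^2\theta(y)\big\}>0\,.
\]
It follows that $W_\tau-\ep Z$ is subharmonic for some $\tau<\kappa^*$. It is a minorant which vanishes at $0$. Hence $I(\tau)=0$ and $\kappa<\kappa^*$.\fin

\section{The proof of Theorem~\ref{T:gen}}

For $T,L>0$ we put
\[
\varphi^\alpha_{T,L}(p)=\frac L\alpha V_{T/L}(\alpha^2p)\,.
\]
By~(\ref{eq:hscale}), this is \emph{the largest subharmonic minorant of $Th_\alpha-Lh_0$}. Estimates~(\ref{eq:Vhol}) and~(\ref{eq:Vlow}) become
\begin{gather}
|\varphi^\alpha_{T,L}(p+q)-\varphi^\alpha_{T,L}(p)|\le C_1(\alpha|q|+|q|^{1/2})\,,\qquad\varphi^\alpha_{T,L}(0)=-\frac{LI(T/L)}\alpha\,,\label{eq:phi1}\\
\varphi^\alpha_{T,L}(p)\ge\varphi^\alpha_{T,L}(0)-C_1|p|^{1/2}\,.\notag
\end{gather}
The constant $C_1$ is uniform when $T$ and $L$ vary in compact subsets of $(0,+\infty)$. So Lemma~\ref{L:Hor}(i) provides entire functions $m_n$, which depend on $\alpha$, $T$ and $L$, such that $m_n(-\lambda_n^2)=1$ and
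\begin{equation}\label{eq:mn}
|m_n(p)|\le C(1+\lambda_n^2)^3e^{C_1\lambda_n}(1+|p|)^3\exp\Big(\varphi^\alpha_{T,L}(p)+\frac{LI(T/L)}\alpha\Big)\,.
\end{equation}
If $T>\kappa L$ we introduce the continuous function
\[
\Theta(T,L)=T-L\,\delta(T/L)>L\,.
\]
Then~(\ref{eq:blow}) reads
\begin{equation}\label{eq:phi2}
\varphi^\alpha_{T,L}\to\big(\Theta(T,L)-L\big)h_0\qquad\mbox{locally uniformly.}
\end{equation}

\subparagraph{Step 1: the lower bound (a).}
Let $\ell/2<L<\ell$ and $c_0=LI(T/L)$. By the continuity of $I$, it is sufficient to exclude that
\begin{equation}\label{eq:absurd}
\|f_\alpha\|\le e^{c/\alpha}\quad\mbox{along a sequence }\alpha\to0\,,\qquad\mbox{with }c<c_0\,.
\end{equation}

First we fix the constants. For $0<\ep\le1/4$ and $\alpha\le\ep$ let $\nu$ be the integer part of $\ep/\alpha$. From~(\ref{eq:phi1}) and the Lipschitz continuity of $I$,
\begin{equation}\label{eq:C2}
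\varphi^\alpha_{T,L}(p)+\frac{c_0}\alpha\le\varphi^\alpha_{T+2\ep,L}(p)+\frac{c_0}\alpha\le C_2\nu\qquad\mbox{for }|p|\le2\nu^2\,.
\end{equation}
Here $C_1$ and $C_2$ depend only on $T$ and $\ell$. We define $b_1>0$ by $b_1^2=32e^{C_2}$ and we require $b\ge C_1+b_1+1$. Assuming~(\ref{eq:absurd}), we then fix $\ep$ so small that $2\ep\log(2b_1/\ep)<c_0-c$. For small $\alpha$ this gives
\begin{equation}\label{eq:compare}
(2/\alpha)^{2\nu}e^{c/\alpha}\le(\nu/b_1)^{2\nu}e^{c_0/\alpha}\,.
\end{equation}

The function $\sum\eta^0_n\phi_n$ is not zero, by assumption. It is real analytic in $\Omega$, since it is the trace at $y=0$ of the harmonic function $\sum\eta_n^0\phi_n(x)\cosh\lambda_ny$. So there exists $\chi=\sum\chi_n\phi_n\in C_0^\infty(\Omega)$, whose support has distance larger than $L$ from $\Gamma$, such that
\begin{equation}\label{eq:chi}
\sum\eta_n^0\chi_n\ne0\,.
\end{equation}
The wave $v(t)=\sum\chi_n\lambda_n^{-1}\sin(\lambda_nt)\phi_n$ is bounded in ${\rm dom}\,A$. By the finite speed of propagation, $\gamma_1v(t)=0$ for $t<L$. Therefore
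\[
\|\gamma_1(p-A)^{-1}\chi\|=\Big\|\int_L^{+\infty}e^{-t\sqrt p}\gamma_1v(t)\dd t\Big\|\le C\frac{e^{-Lh_0(p)}}{h_0(p)}\le C\frac{1+|p|}{|\im p|}e^{-Lh_0(p)}\,.
\]
We introduce the meromorphic function
\[
F(p)=\big\langle\F_\alpha Q_\alpha f_\alpha(p),\gamma_1(p-A)^{-1}\chi\big\rangle\,.
\]
By~(\ref{eq:mom}), it has the same principal parts as $\sum\eta^\alpha_n\chi_n/(p+\lambda_n^2)$. By~(\ref{eq:direct}) and~(\ref{eq:absurd}),
\begin{equation}\label{eq:F}
|F(p)|\le Ce^{c/\alpha}\frac{1+|p|}{|\im p|}e^{Th_\alpha(p)-Lh_0(p)}\,.
\end{equation}

We remove the poles using the functions in~(\ref{eq:mn}). Let
\[
F_1(p)=\sum_n\eta_n^\alpha\chi_n\frac{(-\lambda_n^2)^\nu m_n(p)}{p+\lambda_n^2}\,,\qquad m(p)=p^\nu F(p)-F_1(p)\,.
\]
Then $m$ is entire. We have $\lambda^{2\nu}e^{-b_1\lambda}\le(\nu/b_1)^{2\nu}$ for $\lambda>0$. So~(\ref{eq:eta}), (\ref{eq:mn}) and $\xi\in X_b$ give
\begin{equation}\label{eq:F1}
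|F_1(p)|\le C\Big(\frac\nu{b_1}\Big)^{2\nu}\frac{(1+|p|)^3}{\min_n|p+\lambda_n^2|}\exp\Big(\varphi^\alpha_{T,L}(p)+\frac{c_0}\alpha\Big)\,.
\end{equation}
Let $G=G_{\alpha,\alpha}$. By~(\ref{eq:Gup}), $|p^\nu G^\nu|\le(2/\alpha)^{2\nu}e^{\ep h_\alpha}$, and three more factors $G$ absorb $(1+|p|)^3$. So~(\ref{eq:compare}), (\ref{eq:F}) and~(\ref{eq:F1}) imply, for small $\alpha$,
\[
|mG^{\nu+3}|\le\frac C{|\im p|}\,\alpha^{-6}\Big(\frac\nu{b_1}\Big)^{2\nu}\exp\Big((T+2\ep)h_\alpha-Lh_0+\frac{c_0}\alpha\Big)\,.
\]
The factor $1/|\im p|$ can be omitted. To see this, apply the sub-mean inequality on unit discs to $\log|mG^{\nu+3}|$, use~(\ref{eq:holder}), and note that the means of $-\log|\im p|$ are bounded above. Now the maximality of $\varphi^\alpha_{T+2\ep,L}$ gives
\begin{equation}\label{eq:m}
|mG^{\nu+3}|\le C\alpha^{-6}\Big(\frac\nu{b_1}\Big)^{2\nu}\exp\Big(\varphi^\alpha_{T+2\ep,L}+\frac{c_0}\alpha\Big)\,.
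\end{equation}

There are $O(\nu^d)$ eigenvalues with $\lambda_n^2\le3\nu^2$. So we can choose $R\in[\nu^2,2\nu^2]$ whose distance from every $\lambda_n^2$ is at least $\nu^{-d}/C$. On the circle $|p|=R$ we have $|G|\ge1/16$, by~(\ref{eq:Glow}). Hence~(\ref{eq:C2}), (\ref{eq:F1}) and~(\ref{eq:m}) give on this circle
\[
|F|\le\frac{|m|+|F_1|}{\nu^{2\nu}}\le C\nu^{d+6}\Big(\frac{16e^{C_2}}{b_1^2}\Big)^\nu=C\nu^{d+6}2^{-\nu}\,.
\]
Consequently
\[
\sum_{\lambda_n^2<R}\eta_n^\alpha\chi_n=\frac1{2\pi i}\int_{|p|=R}F(p)\dd p\to0\,.
\]
By~(\ref{eq:eta}) and dominated convergence, the left hand side tends to the sum in~(\ref{eq:chi}). This contradiction proves (a).

\subparagraph{Step 2: a steering control and the upper bound (b).}
Let $T_0<S<2T_0$ and $T/2<T'<T$. We use the functions $m_n$ of~(\ref{eq:mn}) for the pair $(T',S)$. The corresponding constant $C_1$ depends only on $T$ and $T_0$, and we require also $b\ge C_1+1$.

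By (W) and~(\ref{eq:direct}) there are entire functions $\Psi_n$ such that $\Lambda\Psi_n$ is the $n$-th unit vector of $l^2$ and $\|\Psi_n(p)\|\le Ce^{Sh_0(p)}$. We fix $\ep\in(0,1]$ with $5\ep\le T-T'$ and we put
\[
\Phi_\alpha(p)=\sum_n\eta_n^\alpha\,m_n(p)\Big(\frac{G_{\alpha,\ep_n}(p)}{G_{\alpha,\ep_n}(-\lambda_n^2)}\Big)^5\Psi_n(p)\,,\qquad\ep_n=\frac\ep{2(1+\lambda_n^2)}\,.
\]
By~(\ref{eq:eta}), (\ref{eq:Gup}), (\ref{eq:Glow}) and~(\ref{eq:mn}), the norm of the $n$-th term is at most
\begin{equation}\label{eq:term}
Ce^{b\lambda_n}|\xi_n|\,\frac{e^{SI(T'/S)/\alpha}}{(1+|p|)^2}\exp\Big(\varphi^\alpha_{T',S}+Sh_0+(T-T')h_\alpha\Big)\,.
\end{equation}
The last exponent does not exceed $Th_\alpha$, and $\Lambda\Phi_\alpha=\eta^\alpha$. So Lemma~\ref{L:PW}(i) gives a solution $u_\alpha^*$ of~(\ref{eq:mom}) with
\[
\|u^*_\alpha\|\le Ce^{SI(T'/S)/\alpha}\,.
\]
The operators $Q_\alpha^{-1}$ are uniformly bounded. Letting $S\to T_0$ and $T'\to T$ we obtain (b).

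\emph{For the rest of this section let $T>\kappa T_0$}, and let
\[
T_e=\Theta(T,T_0)=T-r\,.
\]
We fix $S$ and $T'$ as above with $T'>\kappa S$, so that $I(T'/S)=0$. We apply Montel's theorem and a diagonal argument to the scalar functions $m_n$. In view of~(\ref{eq:term}), every sequence $\alpha\to0$ has a subsequence along which $\Phi_\alpha$ converges locally uniformly. By~(\ref{eq:phi2}), the norm of the limit is at most
\[
C\exp\big((T-S\delta(T'/S))h_0\big)\le Ce^{T_eh_0}\,,
\]
because $\delta$ is nonnegative and nonincreasing. Lemma~\ref{L:PW}(ii) and (iii) show that, along this subsequence,
\begin{equation}\label{eq:ustar}
u_\alpha^*\to u^*\ \mbox{ in norm}\,,\qquad\Lambda\F_0u^*=\eta^0\,,\qquad u^*=0\ \mbox{ on }(T_e,T)\,.
\end{equation}
In particular $f_{0,r}$ exists.

\subparagraph{Step 3: the homogeneous moment problem.}
To pass from $u^*$ to the optimal control we must approximate the elements of
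\[
\N(S)=\{u\in L^2(0,S;U)\ :\ \Lambda\F_0u=0\}\,.
\]
We extend these functions by zero for $t>S$ and then as odd functions. With this convention
\[
\F_0u(k^2)=\frac1{2k}\int_{\mathbb R}e^{kt}u(t)\dd t\,.
\]

\begin{Lemma}\label{L:dec}
Let $T_0<S<T_1$ and $u\in\N(T_1)$. Then $\F_0u$ is a finite sum
\[
\F_0u(p)=\sum_j\cosh(t_j\sqrt p)\,\F_0u_j(p)\,,\qquad u_j\in\N(S)\,,\quad0\le t_j\le T_1-S\,.
\]
\end{Lemma}
\Proof We fix $S_0\in(T_0,S)$. Let $t_1=T_1-S$ and $a=\min\{t_1,S-S_0\}$. By (W) there is $v\in\N(S)$ such that $v(t)=u(t+t_1)$ on $(S-a,S)$: its values on $(0,S_0)$ can be chosen so as to cancel the moments.

The odd function $v(\cdot-t_1)+v(\cdot+t_1)$ has the transform $2\cosh(t_1\sqrt p)\F_0v$. So it belongs to $\N(T_1)$. It coincides with $u$ on $(T_1-a,T_1)$, so that its difference from $u$ belongs to $\N(T_1-a)$. After finitely many such steps the remainder is in $\N(S)$.\fin

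\begin{Lemma}\label{L:hom}
Every $u\in\N(T_e)$ is the limit in $L^2(0,T;U)$ of functions $u_\alpha$ such that $\Lambda\F_\alpha u_\alpha=0$.
\end{Lemma}
\Proof The property to be proved says that the distance from $u$ to $\ker\Lambda\F_\alpha$ tends to zero. So the functions which have it form a closed set.

The union of the spaces $\N(T_1)$, $T_0<T_1<T_e$, is dense in $\N(T_e)$. In fact, if we truncate $u$ at $T_1$, its moments tend to zero in $l^2$ as $T_1\to T_e$. By (W), they are cancelled by a small correction supported in a fixed interval $(0,S_0)$, $T_0<S_0<T_e$. So we may assume $u\in\N(T_1)$.

By the continuity of $\Theta$, there are $S\in(T_0,T_1)$ and $T'\in(\kappa S,T)$ such that $\Theta(T',S)\ge T_1$. We decompose $\F_0u$ as in Lemma~\ref{L:dec}. We have
\[
|\cosh(t_j\sqrt p)|\le\exp\big((\Theta(T',S)-S)h_0(p)\big)\,.
\]
So~(\ref{eq:phi2}) and Lemma~\ref{L:Hor}(ii) give entire functions
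\[
m_j^\alpha\to\cosh(t_j\sqrt p)\,,\qquad|m_j^\alpha|\le C(1+|p|)^3e^{T'h_\alpha-Sh_0}\,.
\]
For small $\ep$, the functions $G_{\alpha,\ep}^5\sum_jm_j^\alpha\F_0u_j$ are annihilated by $\Lambda$. They satisfy the assumptions of Lemma~\ref{L:PW}(i) and (ii), and their limit is
\[
\Big(\frac{\sinh(\ep k/2)}{\ep k/2}\Big)^{10}\F_0u(k^2)=\F_0u^\ep(k^2)\,.
\]
Here $u^\ep$ is the convolution of $u$ with ten copies of the uniform probability density on $(-\ep/2,\ep/2)$. Since $\F_0$ is injective, $u^\ep$ has the required property. Finally, $u^\ep\to u$ as $\ep\to0$.\fin

\subparagraph{Step 4: the statements (c) and (d).}
Given a sequence $\alpha\to0$, we pass to a subsequence along which~(\ref{eq:ustar}) holds. The function $Q_0f_{0,r}-u^*$ belongs to $\N(T_e)$. Let $u_\alpha$ be its approximations from Lemma~\ref{L:hom}. Then $Q_\alpha^{-1}(u_\alpha^*+u_\alpha)$ are steering controls, and by Lemma~\ref{L:J} they converge in norm to $f_{0,r}$. This proves (c).

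We can pass to the limit in~(\ref{eq:momM}), because $y^M_\alpha(\cdot,p)\to y_0^M(\cdot,p)$ in $L^2(0,T)$. So every weak limit point $f$ of $\{f_\alpha\}$ is a steering control for $\alpha=0$, and $\|f\|\le\|f_{0,r}\|$ by (c). If $f$ vanishes on $(0,r)$ then $f=f_{0,r}$, by uniqueness of the element of minimal norm. Weak convergence to $f_{0,r}$, together with (c), implies convergence in norm. We have proved:
\begin{itemize}
\item[(L)] if every weak limit point of $\{f_\alpha\}$ vanishes on $(0,r)$, then $f_\alpha\to f_{0,r}$ in norm.
\end{itemize}
When $T\ge\kappa^*T_0$ we have $r=0$, and (d) follows.\fin

\section{The proof of Theorem~\ref{T:ball}}

The wave equation in a ball of radius $\ell$ is observable from the boundary on every interval longer than $2\ell$: the energy is dominated by the squared $L^2$ norm of the normal derivative (see~\cite{Lions}). We apply this on $(-S,S)$, $S>\ell$, to the solutions which are odd in time. We get
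\[
\sum|c_n|^2\le C\int_0^S\Big\|\sum c_n\frac{\sin\lambda_nt}{\lambda_n}\gamma_1\phi_n\Big\|^2\dd t\,.
\]
So $\Lambda\F_0$ maps $L^2(0,S;U)$ onto $l^2$, and $T_0=\ell$. Statements (a) and (c) are now contained in Theorems~\ref{T:const} and~\ref{T:gen}.

To prove (b) we check the assumption of (L). Let $f_\alpha\to f$ weakly along a sequence, for which we may assume that~(\ref{eq:ustar}) holds. Then
\[
v_\alpha=Q_\alpha f_\alpha-u_\alpha^*\to v=Q_0f-u^*\ \mbox{ weakly}\,,\qquad\Lambda\F_\alpha v_\alpha=0\,.
\]
We have to prove that $v=0$ for $t>\Theta(T,\ell)=T-r$.

Let $Y$ be a spherical harmonic of degree $j$ (when $d=1$, $j$ is $0$ or $1$). Let $\mu=j+d/2-1$, let $\mathcal J_\mu$ be the Bessel function of the first kind and let
\[
\mathcal B(p)=(\sqrt{-p})^{-\mu}\mathcal J_\mu(\ell\sqrt{-p})\,.
\]
This function is entire, and its zeros are negative and simple. To each zero $-\lambda^2$ corresponds the eigenfunction $|x|^{1-d/2}\mathcal J_\mu(\lambda|x|)Y$, whose normal derivative is a nonzero multiple of $Y$. Hence
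\[
m_\alpha(p)=\frac{\langle\F_\alpha v_\alpha(p),Y\rangle}{\mathcal B(p)}
\]
is entire.

The classical asymptotics of $\mathcal J_\mu$ and of its derivative~\cite[Ch.~VII]{Watson} give $|\mathcal B|\le Ce^{\ell h_0}$. For large $|z|$ with $\re z\ge0$ they also give
\[
|\mathcal J_\mu(z)|\ge C^{-1}|z|^{-1/2}e^{|\im z|}\min\big\{1,{\rm dist}(z,\mathcal J_\mu^{-1}(0))\big\}\,.
\]
So there is an integer $N$ such that $|\mathcal B|\ge C^{-1}(1+|p|)^{-N}e^{\ell h_0}$ outside disjoint discs of a fixed radius, centered at the zeros. We use~(\ref{eq:direct}) outside these discs, and the maximum principle together with~(\ref{eq:holder}) inside them. We obtain
\[
|m_\alpha|\le C(1+|p|)^Ne^{Th_\alpha-\ell h_0}\qquad\mbox{on }\mathbb C\,.
\]
By~(\ref{eq:Gup}) and the maximality of $\varphi^\alpha_{T+N\ep,\ell}$,
\[
|m_\alpha G_{\alpha,\ep}^N|\le C_\ep\exp\varphi^\alpha_{T+N\ep,\ell}\,.
\]
We take $p=k^2$ with $k>0$, and we let $\alpha\to0$. Since $G_{0,\ep}(k^2)\ge1$, formula~(\ref{eq:phi2}) gives
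\[
|\langle\F_0v(k^2),Y\rangle|\le C_\ep e^{\Theta(T+N\ep,\ell)k}\,.
\]
By Lemma~\ref{L:PW}(iii), $\langle v(t),Y\rangle=0$ for $t>\Theta(T+N\ep,\ell)$. The number $\ep$ is arbitrarily small, $\Theta$ is continuous and the spherical harmonics are complete in $U$. Hence $v=0$ for $t>\Theta(T,\ell)$.\fin

\begin{Remark}\label{R:sharp}{\rm
The constant $\kappa^*$ in Theorem~\ref{T:gen}(d) cannot be lowered. Let $\Omega=(-\ell,\ell)$, $\Gamma=\partial\Omega$, $M\equiv1$ and $\xi=\phi_1$. Let $T>\ell$ be such that $\cos\lambda_1T\ne0$. For $\alpha=0$ the optimal control has the same value $u(T-t)$ at the two endpoints. The function $u$ is the solution of minimal norm of
\[
\int_0^Tu(t)\sin\frac{(2j-1)\pi t}{2\ell}\dd t=c_j\,,\qquad c_1\ne0\,,\quad c_j=0\ \mbox{ for }j>1\,.
\]
These sines are an orthogonal basis of $L^2(0,\ell)$, and all of them have the same symmetries about the multiples of $\ell$. Folding $(0,T)$ onto $(0,\ell)$, we see that $u(t)$ is a nonzero multiple of $\sin\lambda_1t$, divided by the number of points which have the same image as $t$. So $f_0$ does not vanish on any interval. If $\kappa\ell<T<\kappa^*\ell$, it is therefore different from the limit of $f_\alpha$.\fin}
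\end{Remark}

\begin{Remark}{\rm
Some questions are left open. In a ball at $T=\kappa\ell$ the growth of $\|f_\alpha\|$ is subexponential, but we have not proved boundedness. When $\ell<T_0$ we do not decide whether the controls are bounded for $\kappa\ell\le T\le\kappa T_0$. Finally, $\kappa$ is characterized by an extremal problem, and we have no closed formula for it.\fin}
\end{Remark}

\end{document}
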